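# Evaluation Complexity of the Sum of Concave-Convex Ratios Problem with Smooth Data

Claude

*Autonomous unpublished manuscript*

This paper bounds the number of evaluations that a randomized algorithm needs to maximize, within $\varepsilon$, a sum of $p$ concave-convex ratios over a known compact convex subset of $[0,1]^n$. The numerators and denominators are at least $1$ and have bounded derivatives up to order $k\ge4$, and $n,p,k$ are fixed. Put $d=p-1$ and
$$\alpha=\min\Big\{\frac d2,\ \max\Big\{\frac{n-1}k,\ \frac nk-\frac{2(n-d)_+}{k^2}\Big\}\Big\}.$$
We first show that $\varepsilon^{-\alpha-o(1)}$ evaluations suffice. For $d<n<1+kd/2$, this improves on both a grid search in the outer space and a grid search in the original variables. We then construct examples over polytopes showing that the exponent is optimal if $n\le2d$ or $n\ge d+k/2$. This covers every $n$ when $k\le2p$. In the remaining dimensions the optimal exponent is determined to within $1/k$.

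## 1. Introduction

The problem studied here is
$$\text{(P)}\qquad v=\max_{x\in X}f(x),\qquad f(x)=\sum_{i=1}^p\frac{f_i(x)}{g_i(x)},\tag{1}$$
where $p\ge2$ and $X\subseteq Q=[0,1]^n$ is nonempty, compact and convex. Fix an integer $k\ge4$ and a number $M\ge3$. An *instance* consists of concave functions $f_i\ge1$ and convex functions $g_i\ge1$ in $C^k(Q)$ whose partial derivatives of orders $0,\dots,k$ are at most $M$ in absolute value.

An *evaluation* returns all these derivatives at one point of $Q$. An algorithm knows $X$, and only evaluations are counted. Let $N(\varepsilon,X)$ be the least number of evaluations with which a randomized algorithm finds, on every instance and with probability at least $2/3$, an *$\varepsilon$-optimal* point, that is, an $x\in X$ with $f(x)\ge v-\varepsilon$.

Most global methods for (P) search an outer space whose dimension is governed by $p$. Benson [1] gave such a branch and bound method, and Freund and Jarre [2] gave an interior-point approach. Zhou and Yang [3] branch on $u\in R^p$ in the biconcave function
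$$\Phi(x,u)=\sum_{i=1}^p\big[2u_i\sqrt{f_i(x)}-u_i^2g_i(x)\big],\tag{2}$$
which also appears in [4] and is now called the quadratic transform [5]. They prove convergence for differentiable data but give no rate. Mittal and Schulz [6] give an approximation scheme covering a fixed number of linear ratios. Dey et al. [7] obtain a bound for convex-concave fractional programs in terms of $1/\sqrt\varepsilon$. As in the work of Vavasis [8], a grid costs a factor $\varepsilon^{-1/2}$ per nonconvex direction, which for (P) gives the exponent $(p-1)/2$. These bounds do not improve with $k$. On the other hand, general $C^k$ functions have complexity of order $\varepsilon^{-n/k}$ [9, 10], a bound that ignores the ratios. We know of no earlier result on what the two kinds of structure yield together.

In this paper, we ask how far smoothness allows the outer-space approach of [3] to be improved. Put $d=p-1$, $\theta=1-2/k$, and
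$$\alpha_0=\frac nk-\frac{2(n-d)_+}{k^2},\qquad \alpha=\min\Big\{\frac d2,\max\Big\{\frac{n-1}k,\alpha_0\Big\}\Big\},\qquad \beta=\frac1k\sum_{j=0}^{n-1}\theta^{\lfloor j/d\rfloor}.\tag{3}$$

First, up to an arbitrarily small loss, we attain the exponent $\alpha$ for every $X$ and the exponent $\alpha_0$ for every fixed polytope. The main idea is a dichotomy. Either an interior maximizer is cheap to locate from Taylor polynomials, or it lies in a large set of nearly optimal points that a random outer search is likely to hit.

Second, we prove the lower exponent $\beta$ on the cube, and the lower exponent $\min\{d/2,(n-1)/k\}$ on polytopes depending on $\varepsilon$. Hence $\alpha$ is optimal unless $2d<n<d+k/2$. For two ratios in two variables, for example, the optimal exponent is $2(k-1)/k^2$.

Finally, these examples limit the value of smoothness. For $n\ge1+kd/2$, no method improves the worst-case exponent $d/2$. Even on the cube, $\beta\to d/2$ as $n\to\infty$.

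The paper is organized as follows. Section 2 converts (P) into a family of single-ratio problems. Section 3 analyzes a random search over this family. Section 4 gives the algorithm and the upper bounds. Section 5 gives the examples and the lower bounds, and Section 6 concludes.

## 2. Equivalent Program

Constants, including those in $O(\cdot)$ and $\lesssim$, depend only on $n,p,k,M$ and the integer $L$ of Section 4. The accuracy parameters $\varepsilon,\delta,h$ are sufficiently small, and $B(x,r)$ is a closed Euclidean ball.

In Sections 2–4 we assume that $X$ has nonempty interior. The arguments use only the bounds on the data over $X$ and a bound on the diameter of $X$. They therefore apply to a lower-dimensional set within its affine hull. Note that $\alpha$ and $\alpha_0$ are nondecreasing in $n$.

Define
$$W_i(x)=\log\frac{\sqrt{f_i(x)}}{g_i(x)}-\log\frac{\sqrt{f_p(x)}}{g_p(x)}.$$
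The map $W=(W_1,\dots,W_d)$ takes values in $\Omega=[-2\log M,2\log M]^d$. For $w\in\Omega$, put $w_p=0$. Maximizing (2) along the ray through $(e^{w_1},\dots,e^{w_p})$ gives
$$R_w(x)=\frac{\big(\sum_ie^{w_i}\sqrt{f_i(x)}\big)^2}{\sum_ie^{2w_i}g_i(x)}.$$
Let $S(w,\lambda)=\{x\in X:R_w(x)\ge\lambda\}$.

For a given $x$ and $z\in R^p$, we write $\langle z\rangle$ and $\operatorname{Var}z$ for the mean and variance of $z$ under the weights $f_i(x)/(g_i(x)f(x))$. These weights sum to one and are bounded below by a positive constant.

**Proposition 1.** *For $w\in\Omega$ and $x\in X$,*
$$c|w-W(x)|^2\le f(x)-R_w(x)\le C|w-W(x)|^2.\tag{4}$$
*In particular, $v=\max_{w\in\Omega}\max_{x\in X}R_w(x)$. Each $S(w,\lambda)$ is convex and has a separation oracle that uses at most one evaluation.*

*Proof.* With $z_i=e^{w_i-W_i(x)}$, we have $R_w(x)=f(x)\langle z\rangle^2/\langle z^2\rangle$. Thus $f(x)-R_w(x)=f(x)\operatorname{Var}z/\langle z^2\rangle$. The $z_i$ lie between positive constants and $z_p=1$, so (4) follows.

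The numerator of $R_w$ is a positive combination of the concave functions $\sqrt{f_if_j}$, and the denominator is convex. For $\lambda\ge0$, the set $S(w,\lambda)$ is therefore cut out of $X$ by one differentiable convex inequality. For $\lambda<0$ it equals $X$. □

**Lemma 2.** *Given $w,\lambda,\delta$, a procedure with $O(\log(1/\delta))$ evaluations either reports failure or returns $x_0,\dots,x_n\in S(w,\lambda)$ such that every point of $S(w,\lambda)$ equals $\sum_l\mu_lx_l$ with $\sum_l\mu_l=1$ and $\mu_l=O(1)$. It does not fail if $\max_XR_w\ge\lambda+\delta$.*

*Proof.* Start with the smallest ellipsoid containing $X$. In each round, normalize the current ellipsoid to the unit ball and test the vertices of a regular simplex inscribed in $B(0,1/(2n))$. If they all lie in $S(w,\lambda)$, return them. Otherwise, a shallow cut [11, Section 3.3] gives an enclosing ellipsoid whose volume is smaller by a constant factor.

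If $R_w(x)\ge\lambda+\delta$, then $S(w,\lambda)\supseteq x+c\delta(X-x)$, since $R_w$ has bounded gradient. The volume of this set is $\gtrsim\delta^n$ times that of the initial ellipsoid. We may thus report failure after $O(\log(1/\delta))$ rounds. □

The next lemma shows that the derivative of $W$ at one nearly critical point controls $W$ on a whole level set, even when that set is large.

**Lemma 3.** *Let $0<r\le1$, $w\in\Omega$ and $x,x'\in X$ satisfy*
$$|\nabla f(x)|\le r^2,\qquad|w-W(x)|\le r,\qquad R_w(x')\ge v-O(r^2).$$
*Then $|W(x')-W(x)|\lesssim r$, and $a=f_p(x')/f_p(x)$ satisfies*
$$\begin{aligned}a\,(W(x')-W(x))&=DW(x)(x'-x)+O(r^2),\\ a&=1+\nabla\log f_p(x)\cdot(x'-x)+O(r^2).\end{aligned}\tag{5}$$

*Proof.* Since $f(x')\le v$, (4) gives $|w-W(x')|\lesssim r$, which proves the first assertion. Applying (4) again gives $R_{W(x)}(x')\ge f(x)-O(r^2)$.

Put $a_i=f_i(x')/f_i(x)$ and $b_i=g_i(x')/g_i(x)$, so that $a_p=a$. By concavity and convexity,
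$$A_i:=1+\nabla\log f_i(x)\cdot(x'-x)\ge a_i,\qquad B_i:=1+\nabla\log g_i(x)\cdot(x'-x)\le b_i.$$
We have $R_{W(x)}(x')=f(x)\langle\sqrt{a_i}\rangle^2/\langle b_i\rangle$ and $\langle A_i-B_i\rangle=\nabla f(x)\cdot(x'-x)/f(x)=O(r^2)$. Therefore
$$\operatorname{Var}\sqrt{a_i}+\langle A_i-a_i\rangle+\langle b_i-B_i\rangle=\langle A_i-B_i\rangle+\langle b_i\rangle-\langle\sqrt{a_i}\rangle^2\le O(r^2).$$
The three terms on the left are nonnegative. Hence
$$a_i=a+O(r),\qquad A_i=a_i+O(r^2),\qquad B_i=b_i+O(r^2),\qquad\langle a_i-b_i\rangle=O(r^2).$$
This includes the second line of (5).

Now $W_i(x')-W_i(x)=\frac12\log(a_i/a_p)-\log(b_i/b_p)$ is $O(r)$. It follows that $b_i=b_p+O(r)$, and then that $b_i=a+O(r)$. Expanding the logarithms at $a$ gives
$$a(W_i(x')-W_i(x))=\tfrac12(A_i-A_p)-(B_i-B_p)+O(r^2),$$
which is the first line of (5). □

## 3. Random Search in the Outer Space

In this section $n\ge d$, and a number $\gamma$ with $|\gamma-v|\le\delta$ is given. Put $\rho=\sqrt\delta$. Call $x\in X$ *good* if $f(x)\ge v-\delta$ and $|\nabla f(x)|\le\rho$.

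Uniform sampling of $w$ is inefficient when $W$ compresses the good points into a small set. The following procedure, OUTER, compensates for this. Choose $m=O(\log\log(1/\delta))$ and radii with $r_0\in[1/4,1/2]$, $r_{j+1}=r_j^2$ and $r_m=\rho$. Let $C_0$ and then $C_1$ be large constants.

*Initialization.* Draw $w_0$ uniformly from $\Omega$. Then perform the following steps for $j=0,\dots,m$.

*Step j.1.* Apply Lemma 2 to $w_j$ with $\lambda=\gamma-C_0r_j^2$. Stop if it fails. If $j=m$, return $x_0$.

*Step j.2.* Draw a uniform point from
$$Z=W(x_0)+\Big\{\sum_{l=1}^n\nu_l(W(x_l)-W(x_0)):|\nu_l|\le C_1\Big\}+B(0,C_1r_j^2),$$
and let $w_{j+1}$ be its projection onto $\Omega$.

OUTER uses $O(\log^2(1/\delta))$ evaluations, and any point it returns is $O(\delta)$-optimal.

**Lemma 4.** *Let $x$ be good, let $\sigma_1,\dots,\sigma_d$ be the singular values of $DW(x)$, and put $\Delta(x)=\prod_i(\sigma_i+\rho)$. With probability at least $(\log(1/\delta))^{-C}\rho^d/\Delta(x)$, OUTER reaches a $w_m$ with $|w_m-W(x)|\le\rho$. Whenever this happens, it returns a point.*

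*Proof.* With probability bounded below, $|w_0-W(x)|\le r_0$. Suppose that $|w_j-W(x)|\le r:=r_j$. Since $\delta\le r^2$, (4) gives $R_{w_j}(x)\ge\lambda+\delta$ for large $C_0$. Thus Step $j$.1 succeeds, and $x=\sum_l\mu_lx_l$ as in Lemma 2.

Let $j<m$. Then $\rho\le r^2$, so Lemma 3 applies with $x'=x_l$. Put $\nu_l=\mu_lf_p(x_l)/f_p(x)$. Summing (5) with weights $\mu_l$ gives
$$\sum_l\nu_l(W(x_l)-W(x))=O(r^2),\qquad\sum_l\nu_l=1+O(r^2).$$
Consequently $W(x)=W(x_0)+\sum_l\nu_l(W(x_l)-W(x_0))+O(r^2)$. For large $C_1$, the set $Z$ contains $B(W(x),r^2)$.

By Lemma 3, the component of $W(x_l)-W(x)$ along the $i$th left singular vector of $DW(x)$ is $O(\min\{\sigma_i,r\}+r^2)$. This bounds the volume of $Z$. The conditional probability that $|w_{j+1}-W(x)|\le r^2$ is therefore
$$\gtrsim\prod_i\frac{r^2}{\min\{\sigma_i,r\}+r^2}\gtrsim\prod_i\frac{r_{j+1}/(\sigma_i+r_{j+1})}{r_j/(\sigma_i+r_j)}.$$
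The product over $j$ telescopes, and the accumulated constant is $c^{m+1}\ge(\log(1/\delta))^{-C}$. □

We shall use the following consequence of the change of variables formula and Bézout's bound on nonsingular solutions. If $\Psi:R^q\to R^q$ is a polynomial map of bounded degree and $U$ is compact, then
$$\int_U|\det D\Psi|\lesssim\operatorname{vol}\Psi(U).\tag{6}$$

**Proposition 5.** *Let $\delta$ be a constant multiple of $h^k$, and let $E$ be a compact set of good points of diameter $O(h)$. Then OUTER returns a point with probability*
$$\gtrsim(\log(1/h))^{-C}h^{d-n}\operatorname{vol}E.$$

*Proof.* Let $\widetilde W$ be the Taylor polynomial of $W$ of degree $k-1$ at a point of $E$. On $E$, both $W-\widetilde W$ and its derivative are $O(h^{k-1})=O(\rho)$. Hence $\Delta$ is bounded on $E$ by a constant times a sum of terms $\rho^{d-q}|J|$. Here $0\le q\le d$ and $J$ is a $q\times q$ minor of $D\widetilde W$, with $J=1$ for $q=0$.

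Put $E_w=\{x\in E:|W(x)-w|\le\rho\}$. Fix the $n-q$ coordinates that do not index columns of $J$, apply (6), and then integrate over the fixed coordinates. This gives $\int_{E_w}|J|\lesssim\rho^qh^{n-q}$. Thus $\int_{E_w}\Delta\lesssim\rho^dh^{n-d}$ for every $w$.

Regard $E_{w_m}$ as empty if $w_m$ is not reached. By Lemma 4 and Fubini's theorem,
$$(\log(1/\delta))^{-C}\rho^d\operatorname{vol}E\le\mathbb E\int_{E_{w_m}}\Delta\lesssim\rho^dh^{n-d}\Pr(E_{w_m}\ne\emptyset).$$
When $E_{w_m}\ne\emptyset$, OUTER returns a point. □

## 4. Algorithm and Complexity

### 4.1. Polynomial Maps

Let $I=[-1,1]$. We need two facts from real algebraic geometry. Their constants depend on dimensions, degrees and the number of inequalities, but not on coefficients.

**Lemma 6.** *(i) Let $\phi:R^\nu\to R^n$ be a polynomial map with $\nu\ge n$, and let $\lambda_1\ge\dots\ge\lambda_n\ge0$. Let $\Sigma$ be the set of $t\in I^\nu$ at which the $i$th largest singular value of $D\phi(t)$ is at most $\lambda_i$ for every $i$. For every $s>0$, the set $\phi(\Sigma)$ can be covered by $O(\sum_{i=0}^n\lambda_1\cdots\lambda_i/s^i)$ balls of radius $s$.*

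*(ii) Let a nonempty set $A\subseteq I^\nu$ be defined by polynomial inequalities, let $r$ be a fixed positive integer, and let $0<\zeta<1$. There are $O(\zeta^{-\nu/r})$ polynomial maps $I^\nu\to R^\nu$ of degree less than $r$ such that the union of their images is within Hausdorff distance $\zeta$ of $A$.*

*Proof.* Part (i) is Yomdin's quantitative Sard theorem for polynomials [12], [13, Chapter 7].

For (ii), the Yomdin–Gromov lemma [14, 15] states that $A$ is a union of $O(1)$ images of $C^r$ maps on $(0,1)^\nu$ whose derivatives up to order $r$ are bounded by a constant. Divide each domain into cubes of side comparable to $\zeta^{1/r}$, small enough that the Taylor polynomials of degree $r-1$ have error at most $\zeta$. Rescale these cubes to $I^\nu$. □

### 4.2. Search in the Original Variables

Fix a positive integer $L$, and put
$$\tau=h^{1/L},\qquad h_l=\tau^l,\qquad\zeta=\tau^{k/2},\qquad\nu_l=2^ln.$$
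Assume that $|\gamma-v|\le h^k$. The procedure INNER constructs points $c_l\in X$ and polynomial maps $\phi_l:I^{\nu_l}\to R^n$. We write $P_l$ for the Taylor polynomial of $f$ of degree $k-1$ at $c_l$.

Repeated reparametrization is an idea of Yomdin [16]. Here we also add new variables at each step, which limits how fast the maps can degenerate.

*Initialization.* Choose $c_0\in X$ and put $\phi_0(t)=c_0+Kt$, where the constant $K\ge1$ bounds the diameter of $X$. Perform the following steps for $l=0,\dots,L-1$, stopping if $V$ or $A$ is empty.

*Step l.1.* Draw $j$ uniformly from $\{0,\dots,n\}$. Let $V$ consist of the points $\phi_l(t)\in X$ for which at least $j$ of the $n$ singular values of $D\phi_l(t)$ are at most $h_{l+1}$. Take a smallest cover of $V$ by balls of radius $h_{l+1}$ centered in $V$. Draw $c_{l+1}$ uniformly from the centers and evaluate there.

*Step l.2.* Put $q=(P_{l+1}\circ\phi_l-\gamma)/h_l^k$. For a large constant $K_l$, let
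$$A=\{t\in I^{\nu_l}:|\phi_l(t)-c_{l+1}|\le h_{l+1},\ |q(t)|\le K_l\zeta^2,\ |\nabla q(t)|\le K_l\zeta\}.$$

*Step l.3.* Apply Lemma 6(ii) with $r=\nu_lkL$, obtaining $O(\tau^{-1/L})$ maps. Draw one of them, $\psi$, uniformly, and put
$$\phi_{l+1}(t,t')=\phi_l(\psi(t)+\zeta t'),\qquad t,t'\in I^{\nu_l}.\tag{7}$$

*Termination.* Return a maximizer of $P_L$ on $X\cap B(c_L,h)$.

INNER uses $O(1)$ evaluations. The next result is the dichotomy announced in the introduction.

**Proposition 7.** *Let $x^*$ be a maximizer of (P) with $\nabla f(x^*)=0$. There are a number $\kappa\in(0,1]$ and a compact connected set $E\ni x^*$ of diameter $O(h)$ such that:*

*(i) INNER returns an $O(h^k)$-optimal point with probability $\gtrsim\tau h^n/\kappa$;*

*(ii) $f\ge v-C_2h^k$ on $E\cap X$ for a constant $C_2$, and $\operatorname{vol}E\gtrsim\tau^{nk/2}h^n\kappa^{(k-2)/2}$.*

*Proof.* All the polynomials constructed have bounded degree. We first show by induction that, in every run,
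$$|\phi_l-c_l|\lesssim h_l,\qquad|P_l\circ\phi_l-\gamma|\lesssim h_l^k\qquad\text{on }I^{\nu_l}.\tag{8}$$
This is clear for $l=0$. If it holds for $l$, then $|c_{l+1}-c_l|\lesssim h_l$. By Taylor's theorem, the derivatives of order $i$ of $P_{l+1}-P_l$ at $c_{l+1}$ are $O(h_l^{k-i})$. Hence $q=O(1)$ on $I^{\nu_l}$. By equivalence of norms on polynomials of bounded degree,
$$\|D\phi_l\|\lesssim h_l,\qquad\|\nabla^2q\|\lesssim1\qquad\text{on }[-2,2]^{\nu_l}.\tag{9}$$
Every point $\psi(t)+\zeta t'$ is within $O(\zeta)$ of $A$. At such a point, $q=O(\zeta^2)=O(\tau^k)$ and $|\phi_l-c_{l+1}|\lesssim h_{l+1}$. This proves (8) for $l+1$.

Next we specify one run in which $x^*=\phi_l(t_l)$ for some $t_l\in I^{\nu_l}$ at every level. Such a $t_0$ exists. Given $t_l$, let $\sigma_{1,l}\ge\dots\ge\sigma_{n,l}$ be the singular values of $D\phi_l(t_l)$, and let $j_l$ be the number of them that are at most $h_{l+1}$. Choose $j=j_l$, so that $x^*\in V$. By (9) and Lemma 6(i), there are $O(\tau^{j_l-n})$ centers. Choose one with $|x^*-c_{l+1}|\le h_{l+1}$.

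Since $\nabla f(x^*)=0$, Taylor's theorem and (9) give
$$|q(t_l)|\lesssim\tau^k=\zeta^2,\qquad|\nabla q(t_l)|\lesssim\tau^{k-1}\le\zeta.$$
Thus $t_l\in A$ if $K_l$ is large. We can therefore choose $\psi$ and $t_{l+1}=(t,t')$ with $\psi(t)+\zeta t'=t_l$.

Put $\kappa=\tau^{j_0+\dots+j_{L-1}}$. This run has probability $\gtrsim\prod_l\tau^{n-j_l+1/L}=\tau h^n/\kappa$. It ends with $x^*\in B(c_L,h)$, which proves (i).

For this run, let $E=\phi_L(I^{\nu_L})$. By (8) and Taylor's theorem, only the volume bound remains to be proved. By (7), the matrix $D\phi_{l+1}(t_{l+1})$ contains $\zeta D\phi_l(t_l)$ as a block of columns, so
$$\sigma_{i,l+1}\ge\zeta\sigma_{i,l}.$$
Let $J_i$ count the levels $l<L$ with $\sigma_{i,l}\le h_{l+1}$. Then $\sum_iJ_i=\sum_lj_l$. Let $l$ be the last level below $L$ with $\sigma_{i,l}>h_{l+1}$; level $0$ has this property. Since $L-l\le J_i+1$,
$$\sigma_{i,L}\ge\tau^{l+1}\zeta^{L-l}\ge h\,\tau^{k/2+J_i(k-2)/2}.$$

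Multiply over $i$. By the Cauchy–Binet formula, some $n\times n$ minor of $D\phi_L(t_L)$ has absolute value $\gtrsim\tau^{nk/2}h^n\kappa^{(k-2)/2}$. Fix the variables outside this minor at their values in $t_L$. By equivalence of norms, the integral of the absolute value of the minor over $I^n$ has the same lower bound, up to a constant. Now (6) proves (ii). □

### 4.3. Complexity

**Theorem 8.** *For every $\eta>0$ there is a constant $C=C(n,p,k,M,\eta)$ such that, for small $\varepsilon$:*

*(a) $N(\varepsilon,X)\le C\varepsilon^{-\alpha-\eta}$ for every nonempty compact convex $X\subseteq Q$;*

*(b) $N(\varepsilon,X)\le CH\varepsilon^{-\alpha_0-\eta}$ if $X\subseteq Q$ is a polytope with $H$ faces in total.*

*Proof.* Fix $L>(n+1)/\eta$. Suppose first that $\gamma$ with $|\gamma-v|\le h^k$ is known. We show how to find an $O(h^k)$-optimal point with probability at least $1/2$. All candidates are evaluated, and the best is kept.

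*Outer grid.* Apply Lemma 2, with $\delta=h^k$ and $\lambda=\gamma-C_0\delta$, at every point of an $h^{k/2}$-net of $\Omega$. By (4), this finds such a point with $O(h^{-kd/2}\log(1/h))$ evaluations.

*Taylor grid.* Cover a compact set $X'\subseteq X$ by balls of radius $h$ centered in $X$. On the feasible part of each ball, maximize the Taylor polynomial of degree $k-1$ at its center. This gives a point of value at least $\max_{X'}f-O(h^k)$.

For $X'=X$ we need $O(h^{-n})$ balls, which settles the case $n\le d$. For $X'=\partial X$ we need only $O(h^{1-n})$ balls, because nearest-point projection maps a surrounding sphere onto $\partial X$ without increasing distances.

*Interior search.* Let $n>d$, and suppose that
$$\max_{\partial X}f<v-C_2h^k.\tag{10}$$
Then every maximizer is interior, so Proposition 7 applies. The connected set $E$ misses $\partial X$ and hence lies in $X$.

Let $\Gamma$ be a positive constant bounding $\|\nabla^2f\|$, and let $x\in E$. For $0\le t\le1/\Gamma$,
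$$f(x+t\nabla f(x))\ge f(x)+\tfrac t2|\nabla f(x)|^2$$
as long as the segment stays in $X$. By (10), it never reaches $\partial X$. Hence $|\nabla f(x)|^2\le2\Gamma C_2h^k$. All points of $E$ are therefore good if $\delta$ is a large constant multiple of $h^k$.

Let $p_1$ and $p_2$ be the probabilities that INNER and OUTER return an $O(h^k)$-optimal point. Since $\theta+2/k=1$, Propositions 5 and 7 give
$$\max\{p_1,p_2\}\ge p_1^\theta p_2^{2/k}\gtrsim\Big(\frac{\tau h^n}{\kappa}\Big)^{\theta}\Big(\frac{\tau^{nk/2}h^d\kappa^{(k-2)/2}}{\log^C(1/h)}\Big)^{2/k}\gtrsim\tau^{n+1}h^{k\alpha_0}.$$
The unknown $\kappa$ cancels. Thus $O(h^{-k\alpha_0-(n+1)/L})$ runs of each procedure suffice.

For (a), use either the outer grid or the interior search together with the Taylor grid on $\partial X$, whichever is cheaper. The boundary grid succeeds whenever (10) fails.

For (b), start from $X$. While (10), taken relative to the current face and its maximum, fails, pass to a facet containing the boundary maximum. We end at a vertex or at a face satisfying (10), having lost at most $nC_2h^k$ in value. It therefore suffices to run the interior search on every face of dimension greater than $d$, and the Taylor grid on the other faces. On each face we try the $O(1)$ estimates $\gamma-ih^k$, $0\le i\le nC_2+1$.

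Finally, we remove the need to know $\gamma$. A Taylor grid gives any fixed initial accuracy at constant cost. Given a $\xi$-optimal point, we know $v$ within an interval of length $\xi$. Take $h^k$ to be a small constant multiple of $\xi$, and try $O(1)$ equally spaced values of $\gamma$. Repeating each trial $O(\log(1/\varepsilon))$ times gives a $\xi/2$-optimal point, except with probability $\varepsilon$. After $O(\log(1/\varepsilon))$ halvings we reach accuracy $\varepsilon$ with probability at least $2/3$. The logarithmic factors are absorbed by the choice of $L$. □

## 5. Hard Examples

We use the standard device of a hidden bump [9, 10]. The difficulty is to create many hiding places while keeping the data smooth and concave-convex. Let $\Pi$ be the orthogonal projection onto the first $\min\{n,d\}$ coordinates.

**Lemma 9.** *Let $K\ge1$ be a constant. Suppose that $\|F\|_{C^k(Q)}\le K$, that $F\le0$ on $X$, and that*
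$$\nabla^2F\preceq K\Pi-h^{k-2}\mathrm{Id}\qquad\text{on }Q.\tag{11}$$
*If $F$ vanishes at $T$ points of $X$ with mutual distances at least $h$, then $N(ch^k,X)\ge2T/3-1$ for a constant $c>0$.*

*Proof.* Call the points $x^1,\dots,x^T$. Fix a smooth $b\ge0$ supported in $B(0,1/3)$, with $b(0)>0$ and $\|\nabla^2b\|\le1$. Put $F_0=F$ and
$$F_j(x)=F(x)+h^kb((x-x^j)/h),\qquad1\le j\le T.$$
Then $\|F_j\|_{C^k}=O(1)$ and $\nabla^2F_j\preceq K\Pi$.

For a small constant $a>0$, define instance $j$ as follows. Let $g_i=1+ax_i$ for $i\le\min\{n,d\}$, and let the other denominators equal $1$. Put
$$f_1=\dots=f_d=1,\qquad f_p=2+a^3F_j+\sum_{i=1}^d\Big(1-\frac1{g_i}\Big).$$
Then $\nabla^2f_p\preceq(a^3K-a^2/4)\Pi\preceq0$, and all the required bounds hold with $M=3$. The objective is $d+2+a^3F_j$. For $\varepsilon=a^3b(0)h^k/2$ and $j\ge1$, every $\varepsilon$-optimal point of instance $j$ lies in $B(x^j,h/3)$.

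Fix the random choices of an algorithm with $s$ evaluations, and run it on instance $0$. Its evaluation points and output meet at most $s+1$ of these disjoint balls. For every other $j$, its run on instance $j$ is identical and fails. Its average success probability over instances $1,\dots,T$ is thus at most $(s+1)/T$. □

**Example 10 (the cube).** Let $X=Q$. Divide the variables into the chains $x_i,x_{i+d},x_{i+2d},\dots$, for $i\le\min\{n,d\}$. For a chain $t_1,\dots,t_\ell$, define
$$\omega_j=h^{-\theta^{\ell-j}},\qquad\delta_j=\omega_j^{-k}\qquad(0\le j\le\ell),$$
and
$$G(t)=\sum_{j=1}^{\ell-1}\delta_j\big(t_{j+1}-s(\omega_jt_j)\big)^2,\qquad s(z)=\tfrac12+\tfrac14\sin z.$$
This resembles Nesterov's Chebyshev–Rosenbrock function (see [17]). Here the weights and frequencies are tuned so that
$$\delta_j\omega_j^k=1,\qquad\delta_j\omega_j^2=\delta_{j-1},\qquad1\ge\delta_0\ge\dots\ge\delta_{\ell-1}=h^{k-2}.\tag{12}$$
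The first identity gives $\|G\|_{C^k}=O(1)$.

For a direction $e$, put $b_j=\sqrt{\delta_{j-1}}\,e_j$. We have $|s'|,|s''|\le1/4$. By (12) and the triangle inequality, half the second derivative of $G+t_1^2$ along $e$ is at least
$$b_1^2+\sum_{j<\ell}\big(b_{j+1}-s'(\omega_jt_j)b_j\big)^2-\tfrac14|b|^2\ge\big(\tfrac9{16}-\tfrac14\big)|b|^2\ge\tfrac5{16}h^{k-2}|e|^2.$$
Hence $F=-2\sum G$, summed over the chains, is nonpositive and satisfies (11).

To count zeros, let $t_\ell$ be a multiple of $h$ in $[1/4,3/4]$. Given $t_{j+1}\in[1/4,3/4]$, the equation $s(\omega_jt_j)=t_{j+1}$ has $\gtrsim\omega_j$ solutions in the same interval, spaced $2\pi/\omega_j\ge h$ apart. A chain thus has $\gtrsim\omega_1\cdots\omega_\ell$ zeros. Any two of them differ by at least $h$ in the last coordinate in which they differ. Taking the product over the chains gives $T\gtrsim h^{-k\beta}$.

**Example 11 (a polytope).** Let $n\ge d+2$, $m=n-1-d$ and $\Lambda=h^{1-k/2}$. Since $k\ge4$, we have $\Lambda\ge1/h$. We first find an $n\Lambda$-Lipschitz map $Y:[0,1]^d\to[0,1]^m$ whose graph contains
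$$T\gtrsim\min\{h^{1-n},h^{-kd/2}\}\tag{13}$$
points at mutual distances at least $h$. Let $\chi(t)$ be the distance from $t$ to the nearest integer.

If $m\le d$, take $Y_i(u)=\chi(u_i/h)$. The graph is a product of $m$ zigzags, each containing $\gtrsim h^{-2}$ separated points, and $d-m$ intervals. This gives (13).

If $m>d$, take $Y_i(u)=\chi(a_i\cdot u+b_i)$, with independent uniform $a_i\in[0,\Lambda]^d$ and $b_i\in[0,1]$. The inequality $|Y_i(u)-Y_i(u')|\le2h$ forces
$$\chi(a_i\cdot(u-u'))\le2h\qquad\text{or}\qquad\chi(a_i\cdot(u+u')+2b_i)\le2h.$$
Its probability is therefore $O(h+h/(\Lambda|u-u'|))$. For independent uniform $u,u'$, the corresponding graph points are within $2h$ of each other with probability
$$\lesssim\int_{|z|\le2h}\min\Big\{1,h+\frac h{\Lambda|z|}\Big\}^m\,dz\lesssim h^{d+m}+(h/\Lambda)^d.$$
Fix $a_i,b_i$ for which this bound holds. A maximal $h$-separated set of $T$ graph points divides the graph into $T$ pieces of diameter at most $2h$. By the Cauchy–Schwarz inequality, the probability above is at least $1/T$. This proves (13).

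Now write $x=(u,y,z)\in R^d\times R^m\times R$, and put
$$q(x)=(2+2n^2)|u|^2-h^{k-2}|x|^2,\qquad F(x)=A(z-\tfrac12)+q(x),$$
where $A$ is a large constant. Then $F$ has bounded $C^k$ norm and satisfies (11). The equation $F=0$ defines $z\in[0,1]$ as a $1$-Lipschitz function of $(u,y)$.

Lift the $T$ graph points to zeros $x^j=(u^j,y^j,z^j)$ of $F$, and let $X$ be their convex hull. We have
$$|x^i-x^j|^2\le2(1+n^2\Lambda^2)|u^i-u^j|^2,$$
so $q(x^i-x^j)\ge0$. For every convex combination,
$$F\Big(\sum_j\mu_jx^j\Big)=-\frac12\sum_{i,j}\mu_i\mu_j\,q(x^i-x^j)\le0.$$
Thus the hypotheses of Lemma 9 hold with $T$ as in (13).

**Theorem 12.** *For all small $\varepsilon$, $N(\varepsilon,Q)\ge c\varepsilon^{-\beta}$. Moreover, there is a polytope $X_\varepsilon\subseteq Q$ with*
$$N(\varepsilon,X_\varepsilon)\ge c\varepsilon^{-\min\{d/2,\,(n-1)/k\}}.$$

*Proof.* Apply Lemma 9 to Examples 10 and 11, with $h^k$ a constant multiple of $\varepsilon$. If $n\le d+1$, then $\beta\ge(n-1)/k$, so we may take $X_\varepsilon=Q$. □

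**Theorem 13.** *Fix $n\ge1$, $p\ge2$, $k\ge4$ and $M\ge3$, and let $\varepsilon\to0$.*

*(a) If $n\le2d$ or $n\ge d+k/2$, then $\sup_XN(\varepsilon,X)=\varepsilon^{-\alpha+o(1)}$. The supremum may be taken over compact convex subsets of $Q$ or over polytopes in $Q$. In particular, this holds for every $n$ if $k\le2p$.*

*(b) If $n\le2d$, then $N(\varepsilon,Q)=\varepsilon^{-\alpha_0+o(1)}$.*

*Proof.* If $n\le2d$, then $\beta=\alpha_0<d/2$. If $n\ge d+k/2$, then $\alpha_0\le(n-1)/k$. In both cases the exponents in Theorems 8 and 12 agree. Finally, $k\le2p$ gives $d+k/2\le2d+1$. □

Table 1 illustrates the result.

TABLE 1: Exponents of $1/\varepsilon$ for $p=5$ and $k=4$.

| $n$ | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|
| Better grid, $\min\{n/k,d/2\}$ | 1 | 5/4 | 3/2 | 7/4 | 2 | 2 |
| Optimal, worst feasible set | 1 | 9/8 | 5/4 | 3/2 | 7/4 | 2 |
| Optimal, cube | 1 | 9/8 | 5/4 | 11/8 | 3/2 | between 25/16 and 13/8 |

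## 6. Conclusion

For data with $k\ge4$ bounded derivatives, we have found the optimal exponent of the randomized evaluation complexity of (P) whenever $n\le2d$ or $n\ge d+k/2$. Smoothness lowers the worst-case outer-space exponent $d/2$ exactly when $n<1+kd/2$. The feasible set also matters, although it is fully known. When $k/2<n-d\le d$, every fixed polytope admits a strictly smaller exponent than the worst case over all polytopes.

Some cases remain open. For $2d<n<d+k/2$, our upper and lower exponents do not match, although they differ by less than $1/k$. The exact exponent on the cube is not determined for $n>2d$. Our upper bounds use randomization and count only evaluations, so they make no claim about running time.
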